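# Almost Sure Limits and Optimal Sample Sizes for Empirical Q-Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical $Q$-value iteration (EQVI) learns the optimal $Q$-value function of a discounted-cost Markov decision process (MDP) using $n_k$ fresh samples per state-action pair at iteration $k$. Kalathil, Borkar and Jain asserted that it converges almost surely for constant $n_k$. This holds only in a degenerate case. For every finite MDP, we give a necessary and sufficient condition for almost sure convergence, which also covers adaptive asynchronous updates. We identify the set of limit points and the exact almost sure rate of convergence. We then show that no deterministic schedule of sample sizes improves on the geometric schedules, even in the constant. With an explicit geometric schedule, the worst-case iterated-logarithm constant of EQVI is within a factor $\sqrt{1+\gamma}$ of that of any estimator using the same samples, where $\gamma$ is the discount factor.

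## 1. Introduction

$Q$-learning [22] suppresses simulation noise by taking small steps. Empirical $Q$-value iteration, also called phased $Q$-learning [10], has no step-size. It overwrites its estimate with a Bellman update computed from fresh samples. The main result of Kalathil, Borkar and Jain [9, Theorem 2.1 and Corollary 2.1] states that, under irreducibility and aperiodicity, the iterates converge almost surely to the optimal $Q$-value function for any fixed sample size.

That statement is incorrect, and Section 5 gives a two-state counterexample. The failure is already implicit in the work of Amortila et al. [1] and Gupta et al. [6], who study the invariant distributions of such iterations. For growing sample sizes, the results we know of give sufficient conditions or orders of magnitude. Haskell, Jain and Kalathil [7] prove guarantees in probability. Dupuis and Simha [5] obtain almost sure convergence of fixed-step gradient recursions with superlogarithmic sample sizes. The summability condition we use appears in Homem-de-Mello's study of fresh sample averages [8]. Pasupathy et al. [14] show that geometric growth gives the Monte Carlo order of convergence, and geometric target-update schedules for $Q$-learning are derived from an error bound in [23].

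We replace the theorem of [9] by exact results, valid for every finite MDP. We determine when the iterates converge, where they accumulate when they do not, and how fast they converge when they do. The convergence criterion extends to asynchronous updates, which settles a question raised in [9, Section 6]. We then optimize the almost sure error over all deterministic schedules and compare the result with arbitrary estimators. Neither ergodicity nor uniqueness of the optimal policy is assumed.

The proofs write the iterate as a continuous function of the past empirical kernels, read backwards. This representation is standard for iterated random functions [4] and is also the starting point of [9]. The rate is a compact law in the tradition of Strassen [21] and Lai [11]. The comparison of schedules combines convexity with a selection of times as in Pliss's lemma [17]. The worst-case bounds use the variance recursion of Sobel [20], in the spirit of Azar, Munos and Kappen [2], and a version of the hard instance in [2].

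Section 2 states the results, and Section 3 identifies the limit points. Section 4 treats rates, optimal schedules and asynchronous updates. Section 5 works out two examples, and Section 6 concludes.

## 2. Preliminaries and Main Results

### 2.1. MDPs

Let $\mathbb S$ and $\mathbb A$ be finite state and action spaces, and put $\mathbb K=\mathbb S\times\mathbb A$. We are given a transition kernel $p$, a cost $c:\mathbb K\to\mathbb R$ and a discount factor $\gamma\in(0,1)$. For any kernel $r$, define
$$G_rQ(z)=c(z)+\gamma\sum_{s}r(s|z)\min_aQ(s,a),\qquad z\in\mathbb K.$$
This is a $\gamma$-contraction in the supremum norm $\|\cdot\|$. For kernels we write $\|r-p\|=\max_z\sum_s|r(s|z)-p(s|z)|$.

Let $Q^*$ be the fixed point of $G_p$, let $V^*(s)=\min_aQ^*(s,a)$, and let $\mathbb A^*(s)$ be the set of minimizers. Put
$$\sigma(z)^2=\gamma^2\operatorname{Var}_{s\sim p(\cdot|z)}V^*(s).$$
We call $z$ *noisy* if $\sigma(z)>0$, and write $\mathbb K_+$ for the set of noisy pairs.

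Let $\Sigma$ be the class of non-stationary randomized Markov policies, and $\Sigma^*$ the subclass using only actions in $\mathbb A^*(\cdot)$. Start the state-action process at $Z_0=z$ and follow $\pi$ from time $1$. We denote the law of $Z_t$ by $\mu_t^{z,\pi}$.

### 2.2. Empirical Q-Value Iteration

A *schedule* is a deterministic sequence $\mathbf n=(n_k)_{k\ge1}$ of positive integers.

> **Algorithm 1 (EQVI).** Input: $\widehat Q_0\in\mathbb R^{\mathbb K}$ and a schedule. For $k=1,2,\dots$:
>
> 1. For each $z$, draw $n_k$ samples from $p(\cdot|z)$, all draws being independent. Let $\widehat p_k(\cdot|z)$ be their empirical distribution.
> 2. Set $\widehat Q_k=G_{\widehat p_k}\widehat Q_{k-1}$.

Write $\Delta_k=\widehat Q_k-Q^*$ and $N_k=n_1+\dots+n_k$, and define
$$\beta=\inf\Big\{x>0:\sum_ke^{-xn_k}<\infty\Big\}\in[0,\infty].$$
Thus $\beta=\infty$ for constant schedules, $\beta=1/C$ if $n_k\sim C\log k$, and $\beta=0$ if $n_k/\log k\to\infty$.

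Let $\mathcal M$ be the compact set of kernels $r$ with $r(\cdot|z)\ll p(\cdot|z)$ for all $z$. Let $\mathcal M_n$ consist of those whose entries are multiples of $1/n$. The function
$$D(r)=\sum_z\mathrm{KL}\big(r(\cdot|z)\,\|\,p(\cdot|z)\big)$$
is continuous and convex on $\mathcal M$, and vanishes only at $p$. For $\mathbf r=(r_0,r_1,\dots)\in\mathcal M^{\mathbb N}$, set
$$\Psi(\mathbf r)=\lim_{m\to\infty}G_{r_0}G_{r_1}\cdots G_{r_m}Q .$$
By contraction, the limit is uniform in $\mathbf r$ and independent of $Q$. So $\Psi$ is continuous in the product topology. By backward induction, $\Psi(\mathbf r)$ is the optimal $Q$-value function of the MDP that uses kernel $r_t$ at time $t$. Finally, put
$$\mathcal C_\beta=\Big\{\Psi(\mathbf r):\sum_{t\ge0}D(r_t)\le\beta\Big\},\qquad 
\ell(\beta)=\sup\{|u-u'|:\mathrm{kl}(u\|u')\le\beta\},$$
where $\mathrm{kl}$ is the relative entropy of two Bernoulli laws.

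**Theorem 2.1.** *For every MDP, schedule and initial guess, the following hold.*

*(a) If $\beta=0$ or no pair is noisy, then $\widehat Q_k\to Q^*$ a.s. Otherwise, almost surely, $\widehat Q_k$ has no limit.*

*(b) The set of limit points of $(\widehat Q_k)$ is a.s. equal to a nonrandom set $\mathcal L\subseteq\mathcal C_\beta$. If $n_k$ is nondecreasing and unbounded, then $\mathcal L=\mathcal C_\beta$. If $n_k\equiv n$, then $\mathcal L=\Psi(\mathcal M_n^{\mathbb N})$.*

*(c) The supremum of the a.s. constant $\limsup_k\|\Delta_k\|$ over all finite MDPs with discount $\gamma$ and costs in $[0,1]$ is exactly $\gamma\ell(\beta)/(1-\gamma)$.*

Pinsker's inequality gives $\ell(\beta)\le\sqrt{\beta/2}$. Proposition 3.1 below also identifies $\mathcal L$ for non-monotone schedules tending to infinity.

We turn to the rate. For $1\le\rho<\gamma^{-2}$, put $\lambda=\rho\gamma^2$ and define
$$W_z=\Big\{\big(\lambda^{t/2}\mu_t^{z,\pi}(y)\,\sigma(y)\big)_{t\ge0,\;y\in\mathbb K}:\pi\in\Sigma^*\Big\},\qquad 
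v(\rho)=\max_z\max_{w\in W_z}\|w\|_2^2 .$$
Let $\tau_k=\sqrt{n_k/(2\log k)}$ for $k\ge2$.

**Theorem 2.2.** *Suppose $n_k/\log k\to\infty$ and $n_{k+1}/n_k\to\rho\in[1,\gamma^{-2})$. Almost surely, $(\tau_k\Delta_k)$ is bounded and its set of limit points is*
$$\Big\{\big(\min_{w\in W_z}\langle w,\mathbf g\rangle\big)_{z\in\mathbb K}:\ \|\mathbf g\|_2\le1\Big\}.$$
*In particular, $\limsup_k\tau_k\|\Delta_k\|=\sqrt{v(\rho)}$, and*
$$\limsup_k\tau_k\Delta_k(z)=\min_{w\in W_z}\|w\|_2,\qquad \liminf_k\tau_k\Delta_k(z)=-\max_{w\in W_z}\|w\|_2 .$$

To compare schedules, we charge each for all the samples it has used. Let $b(N)=\sqrt{N/(2\log\log N)}$, reading $\log\log N$ as $1$ for $N\le15$, and set
$$\Lambda(\mathbf n)=\sup_{\widehat Q_0}\ \limsup_{k}\ b(N_k)\|\Delta_k\| .$$

**Theorem 2.3.** *For every MDP and schedule, $\Lambda(\mathbf n)$ is a.s. a constant in $[0,\infty]$. For $n_k=\lceil\rho^k\rceil$ with $1<\rho<\gamma^{-2}$, it equals $\Lambda_\rho:=\sqrt{\rho\,v(\rho)/(\rho-1)}$. Moreover,*
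$$\inf_{\text{all schedules }\mathbf n}\Lambda(\mathbf n)=\inf_{1<\rho<\gamma^{-2}}\Lambda_\rho .$$

The best growth rate depends on the MDP, but one choice is nearly minimax. Define
$$\rho_\gamma=\frac{2+\gamma}{\gamma(1+2\gamma)},\qquad 
\kappa_\gamma=\frac{\gamma(2+\gamma)\sqrt{1+2\gamma}}{4(1-\gamma^2)^{3/2}}<\frac{0.46}{(1-\gamma)^{3/2}} .$$

**Theorem 2.4.** *(a) If $n_k=\lceil\rho_\gamma^k\rceil$, then $\Lambda(\mathbf n)\le\kappa_\gamma$ for every finite MDP with costs in $[0,1]$.*

*(b) Let $(N_k)$ be strictly increasing, with $N_{k+1}/N_k$ bounded. Let $\widetilde Q_k$ be any estimator, possibly randomized, based on the first $N_k$ samples at each pair. For every $\epsilon>0$ there is a two-state MDP with costs in $\{0,1\}$ on which*
$$\limsup_k\ b(N_k)\|\widetilde Q_k-Q^*\|\ \ge\ \frac{\kappa_\gamma}{\sqrt{1+\gamma}}-\epsilon\qquad\text{a.s.}$$

### 2.3. Comparison with Classical Q-learning

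For EQVI, the condition $\beta=0$ takes the place of the step-size conditions. Iterated-logarithm laws are known for stochastic approximation [15], and almost sure rate bounds are known for $Q$-learning [13, 19]. These require vanishing step-sizes and do not cover EQVI.

The exponent $3/2$ in $\kappa_\gamma$ is the familiar minimax exponent [2], whereas the worst-case finite-sample error of $Q$-learning has exponent $2$ [12]. The two criteria differ, however. We fix the MDP and let $N\to\infty$, so errors of order $N^{-1/2}$, such as minimization bias, vanish under our normalization. We make no finite-sample claim.

## 3. Proof of Theorem 2.1

Part (a) is the synchronous case of Theorem 4.1, whose proof is independent of the other results. For (b) and (c), we first find the limit points of the reversed sequence of empirical kernels, and then apply $\Psi$.

**Lemma 3.1.** *Let $\xi_1,\xi_2,\dots$ be independent random elements of a closed subset $E$ of a finite-dimensional normed space, and let $\xi_k\in E$ be constant for $k\le0$. Put $\boldsymbol\xi_k=(\xi_k,\xi_{k-1},\dots)$. Almost surely, the limit points of $(\boldsymbol\xi_k)$ in $E^{\mathbb N}$ are exactly the $\mathbf x$ such that*
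$$\sum_{k\ge m}\ \prod_{t<m}\mathbb P(\|\xi_{k-t}-x_t\|<\epsilon)=\infty\qquad\text{for all }m\ge1,\ \epsilon>0. \tag{3.1}$$

*Proof.* Take a countable base of open cylinders. If $U$ depends on the first $m$ coordinates, the events $\{\boldsymbol\xi_k\in U\}$ are independent along each residue class modulo $m$. By the Borel–Cantelli lemmas, almost surely every basic $U$ is visited infinitely often if and only if $\sum_k\mathbb P(\boldsymbol\xi_k\in U)=\infty$. Hence $\mathbf x$ is a limit point exactly when this series diverges for all its neighborhoods, which is (3.1). ∎

Put $\widehat p_k=p$ for $k\le0$ and $\widehat{\mathbf p}_k=(\widehat p_k,\widehat p_{k-1},\dots)$. Let $\mathcal R$ be the nonrandom set of limit points of $(\widehat{\mathbf p}_k)$.

**Proposition 3.1.** *Almost surely, the set of limit points of $(\widehat Q_k)$ is $\Psi(\mathcal R)$. If $n_k\to\infty$, then $\mathbf r\in\mathcal R$ if and only if*
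$$\sum_{k\ge m}\exp\Big(-\theta\sum_{t<m}n_{k-t}D(r_t)\Big)=\infty\qquad\text{for all }m\ge1,\ \theta\in(0,1). \tag{3.2}$$

*Proof.* Since $\Psi(\widehat{\mathbf p}_k)=G_{\widehat p_k}\cdots G_{\widehat p_1}Q^*$, we have $\|\widehat Q_k-\Psi(\widehat{\mathbf p}_k)\|\le\gamma^k\|\Delta_0\|$. The first claim follows because $\Psi$ is continuous on a compact space.

By Sanov's theorem [3], $\widehat p_k$ satisfies the large deviation principle on $\mathcal M$ with speed $n_k$ and rate function $D$. Fix $r\in\mathcal M$. Given $\theta<1$, continuity of $D$ gives, for small $\epsilon$ and all large $k$,
$$\mathbb P(\|\widehat p_k-r\|<\epsilon)\le e^{-\theta n_kD(r)}.$$
Given $\epsilon$, the ball contains $(1-u)r+up$ for some $u>0$, and there $D\le(1-u)D(r)$. So for $\theta$ close to $1$ and all large $k$,
$$\mathbb P(\|\widehat p_k-r\|<\epsilon)\ge\tfrac12e^{-\theta n_kD(r)}.$$
For $r=p$, the first bound is trivial and the second follows from the law of large numbers. Applied to $r_0,\dots,r_{m-1}$, these bounds show that (3.1) and (3.2) are equivalent. ∎

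*Proof of Theorem 2.1(b).* The inclusion $\mathcal L\subseteq\mathcal C_\beta$ is trivial if $\beta=\infty$. If $\beta<\infty$, then $n_k\to\infty$. Let $\mathbf r\in\mathcal R$ and $I=\sum_{t<m}D(r_t)$. The $k$th term of (3.2) is at most $\sum_{t<m}e^{-\theta In_{k-t}}$, so divergence forces $\theta I\le\beta$. Letting $\theta\uparrow1$ and $m\to\infty$ gives $\sum_tD(r_t)\le\beta$.

Conversely, let $n_k$ be nondecreasing and unbounded, and suppose $\sum_tD(r_t)\le\beta$. The $k$th term of (3.2) is at least $e^{-\theta In_k}$. Either $I=0$ or $\theta I<\beta$, so the series diverges and $\mathbf r\in\mathcal R$.

If $n_k\equiv n$, the $\widehat p_k$ are i.i.d. with finite support $\mathcal M_n$, and (3.1) gives $\mathcal R=\mathcal M_n^{\mathbb N}$. ∎

*Proof of Theorem 2.1(c).* Suppose $\sum_tD(r_t)\le\beta$, and fix $z$ and $\pi\in\Sigma$. By the chain rule, the relative entropy of the law of $(Z_t)$ under $\mathbf r$ with respect to its law under $p$ is
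$$\sum_t\mathbb E^{\mathbf r}\,\mathrm{KL}\big(r_t(\cdot|Z_t)\,\|\,p(\cdot|Z_t)\big)\le\sum_tD(r_t)\le\beta .$$
By data processing, the two laws are within $\ell(\beta)$ in total variation. Given $Z_0$, the discounted cost lies in an interval of length $\gamma/(1-\gamma)$. Its two expectations therefore differ by at most $\gamma\ell(\beta)/(1-\gamma)$. Minimizing over $\pi$ and using (b) proves the upper bound.

For the lower bound, take one action and three states. State $s_0$ moves with probability $u'\in(0,1)$ to an absorbing state of cost $1$, and otherwise to an absorbing state of cost $0$. If $\widehat u_k$ is the empirical frequency of the first transition, then
$$\Delta_k(s_0)=\frac{\gamma}{1-\gamma}(\widehat u_k-u')+o(1).$$
If $n_k\to\infty$, apply (3.2) to $(r,p,p,\dots)$. It shows that every $u$ with $\mathrm{kl}(u\|u')\le\beta$ is a limit point of $\widehat u_k$. Otherwise some sample size recurs infinitely often, so $\beta=\infty$ and $\widehat u_k=1$ infinitely often. In both cases, taking the supremum over $u'$ finishes the proof. ∎

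## 4. Rate of Convergence and Asynchronous EQVI

Write $\widehat V_k(s)=\min_a\widehat Q_k(s,a)$, and define
$$\eta_k=\gamma(\widehat p_k-p)V^*,\qquad R_k=\gamma(\widehat p_k-p)(\widehat V_{k-1}-V^*).$$
Then
$$\Delta_k=\eta_k+R_k+\gamma p(\widehat V_{k-1}-V^*), \tag{4.1}$$
$$\|\Delta_k-\eta_k\|\le\gamma\|\Delta_{k-1}\|,\qquad \|R_k\|\le\|\widehat p_k-p\|\,\|\Delta_{k-1}\|. \tag{4.2}$$
For every schedule, Hoeffding's inequality and the Borel–Cantelli lemma give
$$\|\widehat p_k-p\|=O(1/\tau_k)\quad\text{a.s.} \tag{4.3}$$

For $y\in\mathbb K_+$ and $k\ge2$, put $g_k(y)=\tau_k\eta_k(y)/\sigma(y)$. In all other cases put $g_k(y)=0$. The variable $\eta_k(y)$ is an average of $n_k$ bounded, centered i.i.d. variables of variance $\sigma(y)^2$. Cramér's moderate deviation theorem [16, Chapter VIII] therefore gives, along any set of indices on which $n_k/\log k\to\infty$,
$$\mathbb P(\pm g_k(y)>x)=k^{-x^2+o(1)},\qquad y\in\mathbb K_+, \tag{4.4}$$
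uniformly for $x$ in bounded subsets of $[0,\infty)$.

We also use *Lévy's lemma*: if events $B_k$ are adapted to a filtration $(\mathcal F_k)$, then a.s. they occur infinitely often if and only if $\sum_k\mathbb P(B_k|\mathcal F_{k-1})=\infty$.

### 4.1. Rate of Convergence

*Proof of Theorem 2.2.* The sequences $(\mu_t^{z,\pi})_t$ with $\pi\in\Sigma^*$ are exactly the nonnegative solutions of
$$\mu_0=\delta_z,\qquad \sum_a\mu_{t+1}(s,a)=\sum_y\mu_t(y)p(s|y),\qquad \mu_{t+1}(s,a)=0\ \text{ for }a\notin\mathbb A^*(s).$$
Since $\lambda<1$, the set $W_z$ is therefore convex, and compact in $\ell^1$ and $\ell^2$. For bounded $\mathbf g$, put $F(\mathbf g)(z)=\min_{w\in W_z}\langle w,\mathbf g\rangle$. Dynamic programming gives
$$F(g_0,g_1,\dots)=\sigma g_0+\sqrt\lambda\,HF(g_1,g_2,\dots),\qquad 
Hx(z):=\sum_sp(s|z)\min_{a\in\mathbb A^*(s)}x(s,a). \tag{4.5}$$
The map $H$ is nonexpansive and positively homogeneous.

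Let $x_k=\tau_k\Delta_k$. Since $\gamma\tau_k/\tau_{k-1}\to\sqrt\lambda<1$, (4.2) and (4.3) show that $(x_k)$ is a.s. bounded. Hence $\Delta_k\to0$ and $\tau_kR_k\to0$. Eventually the minimum defining $\widehat V_{k-1}(s)$ is attained in $\mathbb A^*(s)$, so (4.1) becomes
$$x_k=\sigma g_k+\sqrt\lambda\,Hx_{k-1}+o(1).$$
Put $\mathbf g_k=(g_k,g_{k-1},\dots)$. Comparison with (4.5) gives
$$\|x_k-F(\mathbf g_k)\|\le\sqrt\lambda\,\|x_{k-1}-F(\mathbf g_{k-1})\|+o(1),$$
and so $x_k-F(\mathbf g_k)\to0$.

By (4.4), $\mathbb P(|g_k(y)-x|<\epsilon)=k^{-(|x|-\epsilon)_+^2+o(1)}$ for noisy $y$. For a point $\mathbf u$ supported on $\mathbb N\times\mathbb K_+$, the terms of (3.1) are thus $k^{-d+o(1)}$, where
$$d=\sum_{t<m}\sum_y(|u_t(y)|-\epsilon)_+^2 .$$
If $\|\mathbf u\|_2\le1$, then $d<1$ for all $m,\epsilon$. Otherwise $d>1$ for some $m,\epsilon$. By Lemma 3.1, the limit points of $(\mathbf g_k)$ form the unit ball of $\ell^2(\mathbb N\times\mathbb K_+)$.

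By (4.3), the $\mathbf g_k$ stay in a random supremum-norm ball. This ball is compact in the product topology, and $F$ is continuous on it. Since $F$ ignores coordinates outside $\mathbb K_+$, the limit set is as claimed.

Finally, $\min_{\|\mathbf g\|_2\le1}F(\mathbf g)(z)=-\max_{W_z}\|w\|_2$ by Cauchy–Schwarz. Let $w_0$ be the element of $W_z$ of least norm. Then $F(\mathbf g)(z)\le\|w_0\|_2$ on the unit ball. Convexity gives $\langle w,w_0\rangle\ge\|w_0\|_2^2$ on $W_z$, so equality holds at $\mathbf g=w_0/\|w_0\|_2$, or at $\mathbf g=0$ if $w_0=0$. ∎

### 4.2. Optimal Sample Sizes

An arbitrary schedule need not have a growth rate. The following deterministic lemma shows that it still does no better than the geometric schedules at a positive fraction of times. Its proof is in the Appendix.

**Lemma 4.1.** *Suppose $\limsup_kN_k^{1/k}\le\gamma^{-2}$ and $0<C<\inf_{1<\rho<\gamma^{-2}}\Lambda_\rho$. There are an integer $m$ and a set $J\subseteq\mathbb N$ of positive upper density with the following property. For each $k\in J$ there are $z_k\in\mathbb K$ and $\pi_k\in\Sigma^*$ such that, with $\mu_{k,t}=\mu_t^{z_k,\pi_k}$,*
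$$S_k^2:=\sum_{t<m}\sum_y\frac{\gamma^{2t}\mu_{k,t}(y)^2\sigma(y)^2}{n_{k-t}}\ \ge\ \frac{C^2}{N_k}. \tag{4.6}$$
*If $\liminf_kN_k^{1/k}<\gamma^{-2}$, one can also arrange that, for some $B<\infty$ and $\rho_0<\gamma^{-2}$,*
$$N_k/N_j\le B\rho_0^{\,k-j}\qquad(k\in J,\ 1\le j\le k). \tag{4.7}$$

*Proof of Theorem 2.3.* Write $b_k=b(N_k)$. Adding a constant $u$ to $\widehat Q_0$ adds $u\gamma^k$ to $\widehat Q_k$. Hence $\Lambda(\mathbf n)=\infty$ unless $\gamma^kb_k\to0$. If $\gamma^kb_k\to0$, then by contraction $\limsup_kb_k\|\Delta_k\|$ is unaffected by $\widehat Q_0$ and by any finite number of the $\widehat p_j$. It is then a.s. constant by Kolmogorov's zero-one law.

For $n_k=\lceil\rho^k\rceil$ we have $b_k\sim\tau_k\sqrt{\rho/(\rho-1)}$, so Theorem 2.2 gives $\Lambda(\mathbf n)=\Lambda_\rho$.

It remains to show that $\Lambda(\mathbf n)\ge C$ whenever $0<C<\inf_\rho\Lambda_\rho$. In this situation a noisy pair exists. We may assume $\Lambda(\mathbf n)<\infty$ and take $\widehat Q_0=Q^*$.

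*Step 1: consequences of finiteness.* Since $\gamma^kb_k\to0$,
$$\limsup_kN_k^{1/k}\le\gamma^{-2},\qquad \log\log N_k\le\log k+O(1). \tag{4.8}$$
Also $\|\Delta_k\|=O(1/b_k)\to0$, so $\beta=0$ by Theorem 2.1(a). Thus $n_k\to\infty$, and $\widehat p_k\to p$ a.s. by Hoeffding's inequality. For every $x>0$,
$$\sum_{k:\,n_k\le x\log k}\frac1k\le\sum_ke^{-n_k/x}<\infty,$$
so $\{k:n_k\le x\log k\}$ has density zero. By diagonalization, $n_k/\log k\to\infty$ outside a set of density zero. Take $m$ and $J$ from Lemma 4.1. After removing a set of density zero from $J$, we have $\min_{t<m}n_{k-t}/\log k\to\infty$ along $J$.

*Step 2: linearization.* We have $\widehat V_j(s)-V^*(s)\le\Delta_j(s,a)$ for all $a\in\mathbb A^*(s)$. Iterating (4.1) therefore gives, for $k\in J$,
$$\Delta_k(z_k)\le\sum_{t<m}\gamma^t\langle\mu_{k,t},\eta_{k-t}\rangle+T_k+E_k, \tag{4.9}$$
where
$$T_k=\sum_{m\le t<k}\gamma^t\langle\mu_{k,t},\eta_{k-t}\rangle,\qquad E_k=\sum_{j=2}^k\gamma^{k-j}\|R_j\| .$$
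We claim that $b_kE_k\to0$ a.s. along $J$.

Suppose first that $\liminf_kN_k^{1/k}<\gamma^{-2}$. By (4.2) and Step 1, $\|R_j\|=\epsilon_j/b_{j-1}$ with $\epsilon_j\to0$. Since $b_k/b_{j-1}\le\sqrt{N_k/N_{j-1}}$, (4.7) gives
$$b_kE_k\le\sqrt{B\rho_0}\sum_{j=2}^k(\gamma\sqrt{\rho_0})^{k-j}\epsilon_j\to0 .$$

Otherwise $N_k^{1/k}\to\gamma^{-2}$. Then $\|\Delta_j\|\le\gamma^{j-o(j)}$, and by (4.2) the same holds for $\|\eta_j\|$. Suppose $n_j<\gamma^{-j}$ infinitely often, and let $y$ be noisy. The central limit theorem and the second Borel–Cantelli lemma would give $|\eta_j(y)|\ge\sigma(y)\gamma^{j/2}$ infinitely often, a contradiction. So $n_j\ge\gamma^{-j}$ eventually, and (4.3) gives $\|\widehat p_j-p\|=O(\gamma^{j/3})$. Hence $\sum_j\gamma^{-j}\|R_j\|<\infty$, and $b_kE_k=O(\gamma^kb_k)\to0$.

*Step 3: the older samples.* The variable $T_k$ is a linear combination of independent, bounded, centered variables having finitely many possible laws. Hence $\mathbb ET_k^4\le K(\mathbb ET_k^2)^2$, with $K\ge3$ independent of $k$. Hölder's and the Cauchy–Schwarz inequalities give
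$$\sqrt{\mathbb ET_k^2/K}\le\mathbb E|T_k|=2\,\mathbb ET_k^-\le2\sqrt{\mathbb ET_k^2\ \mathbb P(T_k\le0)} .$$
So $\mathbb P(T_k\le0)\ge1/(4K)$, which also holds if $T_k\equiv0$. By the reverse Fatou lemma, the set $J'=\{k\in J:T_k\le0\}$ has positive upper density with positive probability. On that event, $\sum_{k\in J'}1/k=\infty$.

*Step 4: the recent samples.* The numbers $\omega_{k,t}(y)=\gamma^t\mu_{k,t}(y)\sigma(y)/(S_k\sqrt{n_{k-t}})$, for $t<m$, have squares summing to $1$. Fix $\theta\in(0,1)$ and let
$$A_k=\{g_{k-t}(y)<-\theta\,\omega_{k,t}(y)\ \text{ for all }t<m,\ y\in\mathbb K_+\}.$$
By (4.4), $\mathbb P(A_k)=k^{-\theta^2+o(1)}\ge1/k$ for large $k\in J$. The event $A_k$ depends only on batches $k-m+1,\dots,k$, and $T_k$ only on earlier ones. Apply Lévy's lemma along each residue class modulo $m$. With positive probability, $A_k\cap\{T_k\le0\}$ occurs for infinitely many $k\in J$. For these $k$, (4.9), (4.6) and (4.8) give
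$$-b_k\Delta_k(z_k)\ge\theta\,b_kS_k\sqrt{2\log(k-m)}-o(1)\ge\theta C-o(1).$$
Since $\Lambda(\mathbf n)$ is a.s. constant, $\Lambda(\mathbf n)\ge\theta C$. Let $\theta\uparrow1$. ∎

### 4.3. The Worst Case

Let $\mathsf M_q$ be the following one-action MDP. State $1$ has cost $1$ and returns to itself with probability $q$. Otherwise it moves to state $0$, which is absorbing and has cost $0$. The next lemma is proved in the Appendix.

**Lemma 4.2.** *For estimators as in Theorem 2.4(b) and Lebesgue-almost every $q\in(0,1)$, almost surely on $\mathsf M_q$,*
$$\limsup_k\ b(N_k)\|\widetilde Q_k-Q^*\|\ \ge\ \frac{\gamma\sqrt{q(1-q)}}{(1-\gamma q)^2}. \tag{4.10}$$

*Proof of Theorem 2.4.* Fix $1<\rho<\gamma^{-2}$, $z\in\mathbb K$ and $\pi\in\Sigma^*$. Put $U_t=Q^*(Z_t)-\frac1{2(1-\gamma)}$ and $\bar c_t=c(Z_t)-\frac12$. Only optimal actions are used after time $0$, so the Bellman equation gives $\gamma\,\mathbb E[U_{t+1}|Z_t]=U_t-\bar c_t$ and
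$$\sigma(Z_t)^2=\gamma^2\,\mathbb E[U_{t+1}^2|Z_t]-(U_t-\bar c_t)^2 .$$
Use $\mu_t(y)^2\le\mu_t(y)$, sum with weights $\lambda^t$, and drop the term $-(U_0-\bar c_0)^2$. The corresponding $w\in W_z$ then satisfies
$$\|w\|_2^2\le\sum_{t\ge0}\lambda^t\,\mathbb E\,\sigma(Z_t)^2\le\sum_{t\ge1}\lambda^t\,\mathbb E\big[U_t^2/\rho-(U_t-\bar c_t)^2\big].$$
Now $\max_u\{u^2/\rho-(u-\bar c)^2\}=\bar c^{\,2}/(\rho-1)$ and $|\bar c_t|\le\frac12$. Therefore
$$\Lambda_\rho^2\le\frac{\rho^2\gamma^2}{4(\rho-1)^2(1-\rho\gamma^2)}. \tag{4.11}$$

Take $q=(1+2\gamma)/(2+\gamma)\in(\gamma,1)$, so that $\rho_\gamma=1/(\gamma q)\in(1,\gamma^{-2})$. Then
$$1-q=\frac{1-\gamma}{2+\gamma},\qquad q-\gamma=\frac{1-\gamma^2}{2+\gamma},\qquad 1-\gamma q=\frac{2(1-\gamma^2)}{2+\gamma}.$$
At $\rho=\rho_\gamma$, the right side of (4.11) is $\gamma^2q/[4(1-\gamma q)^2(q-\gamma)]=\kappa_\gamma^2$. This proves (a). The right side of (4.10) is continuous in $q$ and equals $\kappa_\gamma/\sqrt{1+\gamma}$ at this $q$, which proves (b).

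The numerical bound on $\kappa_\gamma$ holds because $\kappa_\gamma^2(1-\gamma)^3$ increases to $27/128$ as $\gamma\uparrow1$. ∎

### 4.4. Asynchronous EQVI

We now allow the updated pairs and their sample sizes to depend on the past. Let $(\mathcal F_k)$ be a filtration. At step $k$, choose $\mathcal F_{k-1}$-measurable integers $n_k(z)\ge0$.

If $n_k(z)=0$, coordinate $z$ is unchanged. Otherwise it is replaced by $G_{\widehat p_k}\widehat Q_{k-1}(z)$, computed from $n_k(z)$ samples. These samples are $\mathcal F_k$-measurable and, given $\mathcal F_{k-1}$, i.i.d. with law $p(\cdot|z)$. Samples at different pairs may be dependent. Let $\mathcal T_z=\{k:n_k(z)\ge1\}$.

**Theorem 4.1.** *Suppose every $\mathcal T_z$ is a.s. infinite. The following events coincide up to null sets:*

1. *$\widehat Q_k$ converges;*
2. *$\widehat Q_k\to Q^*$;*
3. *$\sum_{k\in\mathcal T_z}e^{-xn_k(z)}<\infty$ for every $x>0$ and every noisy $z$.*

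*Proof.* The iterates are bounded by $\max\{\|\widehat Q_0\|,\|c\|/(1-\gamma)\}$. As in (4.2),
$$|\Delta_k(z)-\eta_k(z)|\le\gamma\|\Delta_{k-1}\|,\qquad k\in\mathcal T_z. \tag{4.12}$$

*(3)⇒(2).* If $z$ is not noisy, then $\eta_k(z)=0$. If $z$ is noisy, Hoeffding's inequality and Lévy's lemma show that $\eta_k(z)\to0$ along $\mathcal T_z$ on event (3). Each coordinate is updated infinitely often and is constant between updates. So (4.12) gives $\limsup_k\|\Delta_k\|\le\gamma\limsup_k\|\Delta_k\|$, and this finite quantity must vanish.

*(2)⇒(3).* Fix a noisy $z$ and a rational $x>0$. Let $\bar\eta^{(n)}$ be distributed as $\eta_k(z)$ with $n$ samples. Its Cramér rate function is continuous near $0$ and vanishes at $0$. By Cramér's theorem [3], there are $\epsilon,c_0>0$ such that $\mathbb P(\bar\eta^{(n)}>\epsilon)\ge c_0e^{-xn}$ for all $n\ge1$. By Lévy's lemma, divergence of the series in (3) implies $\eta_k(z)>\epsilon$ infinitely often. By (4.12), this is incompatible with (2).

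*(1)⇒(2).* The variables
$$\mathbf 1\{k\in\mathcal T_z\}\big(\widehat Q_k(z)-G_p\widehat Q_{k-1}(z)\big)$$
are bounded martingale differences. Their cumulative conditional variance is at most a constant times the number of updates of $z$. By the martingale strong law, their sum divided by that number tends to $0$ a.s. If $\widehat Q_k\to Q$, the same ratio tends to $Q(z)-G_pQ(z)$. Hence $Q=Q^*$.

The implication (2)⇒(1) is trivial. ∎

**Remark 4.1.** Suppose the $j$th update of each pair uses $\lceil\log^2(j+1)\rceil$ samples. Then EQVI converges almost surely under any such selection rule that picks every pair infinitely often. With bounded sample sizes and one noisy pair, it almost surely fails to converge.

## 5. Examples

**An ergodic MDP.** Let $\mathbb S=\{0,1\}$, with $A$ identical actions, cost $c(s,a)=s$ and a uniformly distributed next state. This MDP satisfies the assumptions of [9].

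Take $A=1$ and $n_k\equiv n$. The difference $d_k=\widehat Q_k(1)-\widehat Q_k(0)$ satisfies
$$d_k=1+\gamma\zeta_kd_{k-1},\qquad \zeta_k=\widehat p_k(1|1)-\widehat p_k(1|0).$$
The $\zeta_k$ are i.i.d., and $(\zeta_k,\zeta_{k+1})=(0,1)$ infinitely often. Each time, $(d_k,d_{k+1})=(1,1+\gamma)$. So $d_k$ does not converge.

The proof in [9] deduces the convergence of such differences from coupling, and this is the step that fails. In coupling from the past [18], each new random map is applied innermost. In $G_{\widehat p_k}\cdots G_{\widehat p_1}$ it is applied outermost, so its influence does not decay with $k$.

Now take any $A$ and a schedule as in Theorem 2.2. Here $\sigma\equiv\gamma/2$, and $\sum_y\mu_t(y)^2$ ranges over $[1/(2A),1/2]$ for $t\ge1$. Thus
$$\limsup_k\tau_k\Delta_k(z)=\frac\gamma2\sqrt{1+\frac{\lambda}{2A(1-\lambda)}},\qquad 
\liminf_k\tau_k\Delta_k(z)=-\frac\gamma2\sqrt{1+\frac{\lambda}{2(1-\lambda)}} .$$
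Adding tied actions shrinks the upward excursions and leaves the downward ones unchanged.

**The MDP $\mathsf M_q$.** Here $\sigma(1)^2=\gamma^2q(1-q)/(1-\gamma q)^2$ and $v(\rho)=\sigma(1)^2/(1-\rho\gamma^2q^2)$. For $\gamma<q<1$, the choice $\rho=1/(\gamma q)$ gives
$$\Lambda_\rho=\frac{\gamma\sqrt{q(1-q)}}{(1-\gamma q)^2}.$$
This is exactly the constant in (4.10), although EQVI discards every batch after one use.

## 6. Conclusions

When some pair is noisy, EQVI converges almost surely exactly when $\sum_ke^{-xn_k}<\infty$ for all $x>0$. We have identified its limit points and its exact rate, and shown that the best possible error constant is the infimum over geometric schedules.

We have not determined the exact minimax constant, and do not claim that the factor $\sqrt{1+\gamma}$ is sharp. Theorem 2.3 concerns deterministic schedules common to all pairs. The gain available from adaptive, pair-dependent sample sizes remains open.

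## Appendix

### Proof of Lemma 4.1

For $\mathbf u\in(0,\infty)^m$, define
$$f_m(\mathbf u)=\max_{z,\ \pi\in\Sigma^*}\ \sum_{t<m}\frac{e^{u_0+\dots+u_{t-1}}}{1-e^{-u_t}}\ \gamma^{2t}\sum_y\mu_t^{z,\pi}(y)^2\sigma(y)^2 .$$
Expanding $1/(1-e^{-u_t})$ as a geometric series shows that $f_m$ is convex, and hence continuous. Put $h_k=\log(N_k/N_{k-1})>0$ for $k\ge2$. Since $n_k/N_k=1-e^{-h_k}$, (4.6) holds for some $(z_k,\pi_k)$ if and only if $f_m(h_k,\dots,h_{k-m+1})\ge C^2$.

*Choice of $m$.* Let $u^*=\log\gamma^{-2}$. For $0<u<u^*$, $f_m(u,\dots,u)$ increases to $\Lambda_{e^u}^2>C^2$ as $m\to\infty$. At $u=u^*$, its limit is at least
$$\frac{\sup_{\rho<\gamma^{-2}}v(\rho)}{1-\gamma^2}\ge\limsup_{\rho\uparrow\gamma^{-2}}\Lambda_\rho^2>C^2.$$
Also, for some $u_*\in(0,u^*)$ independent of $m$,
$$f_m(\mathbf u)\ge\frac{\|\sigma\|^2}{1-e^{-u_0}}>C^2\qquad\text{whenever }u_0\le u_*.$$
By compactness of $[u_*,u^*]$ and continuity, there are $m$ and $\delta>0$ such that
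$$f_m(\mathbf u)>C^2\quad\text{whenever}\quad u_0\le u^*+\delta\ \text{ and }\ \max_t|u_t-u_0|\le\delta. \tag{A.1}$$

*Record times.* Choose $\alpha$ with $\liminf_kk^{-1}\log N_k<\alpha\le u^*+\delta$, taking $\alpha<u^*$ if possible. Let $y_l=\log N_l-\alpha l$, and call $l$ a *record* if $y_l\le y_j$ for all $1\le j\le l$.

The running minimum of $(y_l)$ decreases only at records, and by at most $\alpha$ each time. Moreover, $y_l\le-\epsilon l$ infinitely often for some $\epsilon>0$. So the records have positive upper density. At a record $l$,
$$h_l+\dots+h_{l-t+1}\le\alpha t\qquad(1\le t<l). \tag{A.2}$$

*Averaging.* Fix an integer $L\ge\max\{m,3m\alpha/\delta\}$ and a record $l>3L$. By (A.2), the $L$ sums $h_{l-i}+\dots+h_{l-i-m+1}$ with $L\le i<2L$ total at most $3mL\alpha$. Choose $i$ for which the sum is at most $3m\alpha$, and put
$$u_t=\frac1i\sum_{k=l-i+1}^lh_{k-t},\qquad 0\le t<m .$$
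Then $u_0\le\alpha$, and
$$i(u_t-u_0)=(h_{l-i}+\dots+h_{l-i-t+1})-(h_l+\dots+h_{l-t+1})\in[-m\alpha,\,3m\alpha].$$
So (A.1) applies to $\mathbf u$. By Jensen's inequality, some $k\in(l-2L,l]$ satisfies $f_m(h_k,\dots,h_{k-m+1})>C^2$.

Let $J$ be the set of indices so obtained. Each arises from at most $2L$ records, so $J$ has positive upper density. Finally, for $j\le k$,
$$N_k/N_j\le N_l/N_j\le e^{2L\alpha}e^{\alpha(k-j)}.$$
When $\alpha<u^*$, this is (4.7) with $\rho_0=e^\alpha$. ∎

### Proof of Lemma 4.2

The informative samples are i.i.d. Bernoulli$(q)$, and $Q^*(1)=\phi(q):=1/(1-\gamma q)$. Draw $q$ uniformly from $(0,1)$. By Fubini's theorem, it suffices to prove (4.10) a.s. under the joint law.

Fix $\theta\in(0,1)$ and $\nu>1$. Choose a subsequence $(M_j)$ of $(N_k)$ such that the ratios $M_{j+1}/M_j$ are bounded and at least $\nu$. Then $\log\log M_j\sim\log j$. Project the estimate of $Q^*(1)$ at sample size $M_j$ onto $[\phi(0),\phi(1)]$, which does not increase its error, and write the result as $\phi(\widetilde q_j)$.

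Let $\mathcal G_j$ be generated by the first $M_j$ samples and the estimator's independent randomization. Let $X_j$ be the mean of these samples, and $Y_j$ the mean of the next $M_{j+1}-M_j$. Put
$$d_j=\frac{\theta\sqrt{X_j(1-X_j)}}{b(M_j)},\qquad s_j=\begin{cases}+1,&\widetilde q_j\le X_j,\\-1,&\widetilde q_j>X_j.\end{cases}$$

Given $\mathcal G_j$, the density of $q$ at $u$ is proportional to $\exp(-M_j\,\mathrm{kl}(X_j\|u))$. By Pinsker's inequality, the normalizing integral is at most $\sqrt{\pi/(2M_j)}$. Consider the interval
$$I_j=\{u:\ d_j\le s_j(u-X_j)\le d_j+M_j^{-1/2}\}.$$
Almost surely $X_j$ converges to a point of $(0,1)$. Taylor expansion then gives $M_j\,\mathrm{kl}(X_j\|u)=(\theta^2+o(1))\log j$ uniformly on $I_j$. Hence $\mathbb P(q\in I_j|\mathcal G_j)\ge j^{-\theta^2+o(1)}$.

Given $\mathcal G_j$ and any value of $q$ in $I_j$, the Berry–Esseen theorem shows that $s_j(Y_j-q)\ge0$ with probability at least $1/3$ for large $j$. The events $B_j=\{s_j(Y_j-X_j)\ge d_j\}\in\mathcal G_{j+1}$ therefore satisfy $\sum_j\mathbb P(B_j|\mathcal G_j)=\infty$ a.s. By Lévy's lemma, they occur infinitely often.

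On $B_j$,
$$|X_{j+1}-\widetilde q_j|\ge s_j(X_{j+1}-X_j)\ge(1-1/\nu)\,d_j .$$
The classical law of the iterated logarithm gives
$$\limsup_jb(M_j)|X_{j+1}-q|\le\sqrt{q(1-q)/\nu}.$$
Consequently,
$$\limsup_j\ b(M_j)|\widetilde q_j-q|\ge\big(\theta(1-1/\nu)-\nu^{-1/2}\big)\sqrt{q(1-q)}\qquad\text{a.s.}$$
The function $\phi$ is increasing, with $\phi'(q)=\gamma/(1-\gamma q)^2$. So the same bound, multiplied by $\phi'(q)$, holds for $|\phi(\widetilde q_j)-\phi(q)|$. Letting $\theta\uparrow1$ and $\nu\to\infty$ along sequences proves (4.10). ∎
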